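# Lower subdifferentiability of homogeneous polynomials: the critical degree is nine

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic function that is quasiconvex and bounded on a solid convex set is known to be boundedly lower subdifferentiable there. We prove the same for homogeneous polynomials of degree at most eight, and show that it fails in every higher degree, already on a tetrahedron. More generally, let a homogeneous polynomial of degree $d\ge2$ be quasiconvex and bounded on a solid convex set. At an interior point at distance $\delta$ from the boundary, it has a lower subgradient of norm $O(\delta^{-1+1/k})$, where $k=\lfloor(1+\sqrt d)/2\rfloor$. This exponent is optimal for every $d$.

For negatives of Lorentzian polynomials on solid convex subsets of the nonnegative orthant, we also find the best bound on lower subgradients in terms of the degree and the Lipschitz constant.

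AMS Subject classification: 26B25, 90C26.

Keywords: Homogeneous polynomials, quasiconvexity, lower subgradients, log-concavity, cutting plane methods.

## 1 Introduction

Lower subgradients were devised by Plastria [12] in order to minimize quasiconvex functions by cutting planes. His convergence theorem asks for lower subgradients of uniformly bounded norm. This requirement also has a geometric meaning: a function on a convex set satisfies it exactly when it has a Lipschitzian quasiconvex extension to the whole space (see [9]). Being Lipschitzian and quasiconvex on the set itself is not enough. Indeed, De Bernardi and Veselý [6] have constructed counterexamples on every convex body of dimension at least two, by prescribing infinite sequences of level sets.

Quadratic functions behave much better. Martínez-Legaz and Romano-Rodríguez [10, th.2.4] proved that, for a merely quasiconvex quadratic function on a solid convex set, having bounded lower subgradients, being Lipschitzian and being bounded below are equivalent. Such a function has a stationary point [2, Section 6.1], so that up to a translation and an additive constant it is a homogeneous polynomial of degree two.

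We determine how far the degree can be raised. Put
$$k_d=\Big\lfloor\frac{1+\sqrt d}{2}\Big\rfloor,\qquad \gamma_d=1-\frac1{k_d}.$$
Let a homogeneous polynomial of degree $d\ge2$ be quasiconvex and bounded on a solid convex set. We prove that it has lower subgradients of norm $O(\delta^{-\gamma_d})$ at interior points, $\delta$ being the distance to the boundary, and that $\gamma_d$ cannot be lowered. The exponent is $0$ for $d\le8$, $1/2$ for $9\le d\le24$, $2/3$ for $25\le d\le48$, and it jumps at each further odd square. Thus the theorem of [10], with "bounded" in place of "bounded below", holds up to degree eight and no further. The first counterexample is
$$-x_1^4x_2^3\,(x_1^2+x_2x_3)\quad\text{on}\quad\{x\in\mathbb R^3\mid x\ge0,\ 6x_1+3x_2+x_3\le9\},$$
and it does not even have a continuous quasiconvex extension to $\mathbb R^3$.

Our upper estimate comes from an inequality for log-concave homogeneous polynomials. For $d\le8$ it yields an inequality of reverse Khovanskii-Teissier type. Such inequalities are known for mixed volumes and intersection numbers (see Lehmann and Xiao [8]), and Hu and Xiao [7] proved them for the Lorentzian polynomials of Brändén and Huh [4]. In those settings the derivatives of the polynomial are log-concave too, whereas we assume nothing about derivatives or signs of coefficients. To our knowledge, neither the critical degree nor the exponents $\gamma_d$ have appeared before.

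Our conventions are as follows. A *form* is a nonzero real homogeneous polynomial, and its degree $d$ is always at least two. The norm is Euclidean, and $D_vf(x)=\nabla f(x)^Tv$. A convex set is *solid* when it has interior points, and *merely quasiconvex* means quasiconvex and not convex.

**Definition 1.1** [12] *Let $f$ be a real function on $K\subset\mathbb R^n$. A vector $x^*$ is a* lower subgradient *of $f_{|K}$ at $x\in K$ when*
$$y\in K,\ f(y)<f(x)\ \Longrightarrow\ f(y)\ge f(x)+x^{*T}(y-x).$$
*If each point of $K$ admits one of norm at most $N$, then $f_{|K}$ is* boundedly lower subdifferentiable *(b.l.s.d.), with* b.l.s.d.-bound *$N$.*

We write $\nu(x)$ for the least norm of a lower subgradient at $x$, and $\delta(x)$ for the distance from $x$ to the complement of $K$.

Two simple facts will be used. First, if $K$ is solid and convex and $f$ is continuous on $\operatorname{cl}K$, every b.l.s.d.-bound of $f_{|\operatorname{int}K}$ is one of $f_{|K}$ [10, lemma 2.2]. Second, if $f$ is differentiable at $x\in\operatorname{int}K$ and $\nabla f(x)\neq0$, every lower subgradient $x^*$ at $x$ is a positive multiple of $\nabla f(x)$. This is because $D_hf(x)<0$ implies $x^{*T}h<0$.

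Section 2 contains the inequality for log-concave forms. The upper estimate is deduced from it in Section 3, and Section 4 gives the matching examples. Section 5 concerns the size of the constant needed by the cutting plane algorithm.

## 2 Log-concave forms

Throughout this section, $C$ is a nonempty open convex cone in some $\mathbb R^n$. The constants $M$, $T$ and $c$ below depend on the degree alone.

**Definition 2.1** *A form $p$ is* log-concave on $C$ *if $p>0$ on $C$ and $\log p$ is concave on $C$.*

We start with a local version of the classical link between homogeneity, quasiconvexity and convexity (compare [1,2]).

**Lemma 2.1** *Let a form $f$ of degree $d$ be quasiconvex on an open convex set $U$. Then $\varphi=\operatorname{sgn}(f)|f|^{1/d}$ has a positive semidefinite Hessian at each $x\in U$ with $f(x)\ne0$.*

**Proof:** If $D_h\varphi(x)=0$ then $D_h^2\varphi(x)\ge0$, since the quasiconvex function $\varphi$ has no strict local maximum along a line. By homogeneity, $\nabla^2\varphi(x)x=0$ and $D_x\varphi(x)=\varphi(x)\ne0$. Every vector is therefore the sum of such an $h$ and a multiple of $x$, and the claim follows. □

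In particular, $p^{1/d}$ is concave when $p$ is log-concave on $C$. Its gradient inequality and Euler's identity give
$$D_yp(x)\ge d\,p(x)^{1-1/d}p(y)^{1/d}>0\qquad(x,y\in C).\tag{1}$$

**Lemma 2.2** *There is $M=M(d)$ such that, for every form $p$ of degree $d$ log-concave on $C$ and all $x,y,v\in C$,*
$$\frac{|D_v^jp(x)|}{p(x)}\le M\Big(\frac{D_vp(x)}{p(x)}\Big)^j\qquad(0\le j\le d),\tag{2}$$
$$|D_yD_v\log p(x)|\le M\,D_y\log p(x)\,D_v\log p(x).\tag{3}$$

**Proof:** Let $\lambda=D_vp(x)/p(x)>0$. By log-concavity, the polynomial $\chi(z)=p(x+zv/\lambda)/p(x)$ satisfies $0<\chi(z)\le e^z\le3$ on $[0,1]$. All norms on the polynomials of degree at most $d$ are equivalent, so its coefficients are bounded in terms of $d$. This is (2).

After enlarging $M$, the case $j=2$ gives $|D_v^2\log p|\le M(D_v\log p)^2$ for all $v\in C$. Now (3) follows from the Cauchy-Schwarz inequality for the semidefinite Hessian of $\log p$. □

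The next lemma is what allows coefficients of arbitrary sign. When $\psi$ has nonnegative coefficients, $\Psi''$ is a variance, and relations between variances and zero-free regions are studied in [11]. Here nonnegativity is the conclusion.

**Lemma 2.3** *Let $\psi$ be a real polynomial that is positive on $[0,\infty)$, and let $\Psi(\tau)=\log\psi(e^\tau)$. If $\Psi''\le1$ on $\mathbb R$, then no zero of $\psi$ has positive real part. Consequently, all coefficients of $\psi$ are nonnegative.*

**Proof:** Write the zeros, with multiplicity, as $-\rho_j$, where $\rho_j=e^{\alpha_j+i\theta_j}$ and $|\theta_j|<\pi$. Suppose that $\theta=\max_j|\theta_j|>\pi/2$. Rescaling the variable of $\psi$ translates $\Psi$, so we may take $\rho_1=e^{i\theta}$ and $\rho_2=e^{-i\theta}$. Put $\kappa=\cos(\theta/2)\in(0,1/\sqrt2)$ and
$$\beta_j=2\cosh\frac{\alpha_j}2\cos\frac{\theta_j}2+2i\sinh\frac{\alpha_j}2\sin\frac{\theta_j}2 .$$
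Then $\beta_j^2=\rho_j+\rho_j^{-1}+2$, $\operatorname{Re}\beta_j>0$, $|\arg\beta_j|\le\theta/2$ and $\beta_1=\beta_2=2\kappa$.

From $\Psi'(\tau)=\sum_je^\tau/(e^\tau+\rho_j)$ we obtain, for $\tau>0$ and $r=2\sinh(\tau/2)$,
$$\sum_j\frac1{r^2+\beta_j^2}=\frac{\Psi'(\tau)-\Psi'(-\tau)}{2\sinh\tau}\le\frac{\tau}{\sinh\tau}.$$
We use this twice, first letting $r\to0$ and then integrating over $0<r<\infty$. Since
$$\int_0^\infty\frac{dr}{r^2+\beta_j^2}=\frac{\pi}{2\beta_j},\qquad\int_0^\infty\frac{\tau\cosh(\tau/2)}{\sinh\tau}\,d\tau=\frac{\pi^2}2,$$
the results are
$$\sum_j\operatorname{Re}\beta_j^{-2}\le1,\qquad\sum_j\operatorname{Re}\beta_j^{-1}\le\pi.\tag{4}$$

The indices $1$ and $2$ contribute $1/(2\kappa^2)>1$ to the first sum. Hence $J=\{j\mid\operatorname{Re}\beta_j^{-2}<0\}$ is nonempty. Let $R=\min_{j\in J}\cosh(\alpha_j/2)$. For $j\in J$ we have $\operatorname{Re}\beta_j\ge2R\kappa$, and so
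$$-\operatorname{Re}\beta_j^{-2}\le\frac{-\cos\theta}{|\beta_j|^2}=(1-2\kappa^2)\frac{\operatorname{Re}\beta_j^{-1}}{\operatorname{Re}\beta_j}\le\frac{1-2\kappa^2}{2R\kappa}\operatorname{Re}\beta_j^{-1}.$$
All terms of the second sum in (4) are positive, and the indices $1,2\notin J$ contribute $1/\kappa$ to it. Summing over $J$ therefore gives
$$\frac{1-2\kappa^2}{2\kappa^2}\le\frac{1-2\kappa^2}{2R\kappa}\Big(\pi-\frac1\kappa\Big),$$
that is, $R\le\pi\kappa-1$.

As $R\ge1$, it follows that $\kappa^2\ge4/\pi^2>2/5$. For $j\in J$ we have $|\arg\beta_j|>\pi/4$, whence
$$\tanh^2\frac{\alpha_j}2>\cot^2\frac\theta2=\frac{\kappa^2}{1-\kappa^2}>\frac23 .$$
Thus $R>\sqrt3$, which contradicts $R\le\pi/\sqrt2-1<1.3$.

Finally, a polynomial with $\psi(0)>0$ and no zero of positive real part is a product of real factors of degree at most two with nonnegative coefficients. □

The odd squares enter through the following lemma.

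**Lemma 2.4** *Let $k\ge1$ and $0\le s\le d$ be integers. Let $\psi$ be a real polynomial, positive on $[0,\infty)$, with $\psi(0)=\psi'(0)=1$. If the logarithm of*
$$P(x_1,x_2,x_3)=x_1^sx_2^{d-s}\,\psi\big(x_3x_2^{k-1}x_1^{-k}\big)$$
*is concave on $\{x_1>0,\ x_2>0,\ x_3\ge0\}$, then $d\ge(2k-1)^2$.*

**Proof:** Put $\zeta=2k-1$ and suppose that $d<\zeta^2$. With $\Psi$ as above,
$$\log P\big(1-r,1+r,e^\tau(1+r)\big)=s\log(1-r)+(d-s)\log(1+r)+\Psi\Big(\tau+k\log\frac{1+r}{1-r}\Big).$$
The second derivative at $r=0$ is $-d+4k^2\Psi''(\tau)$, and it is nonpositive. So $\Psi''<1$ everywhere, and Lemma 2.3 gives $\psi''(0)\ge0$.

Now consider the points $(1-r,1+r,\zeta r)$ for small $r\ge0$. There the argument of $\psi$ is $\zeta r+\zeta^2r^2+O(r^3)$. Hence the second derivative of $\log P$ along this segment, at $r=0$, is
$$-d+\zeta^2\big(1+\psi''(0)\big)>0,$$
contrary to concavity. □

We pass from arbitrary log-concave forms to these special ones by a rescaling limit, much as one passes to initial forms in tropical geometry. For a polynomial $g$ in one variable, let $n_g(t)$ count its complex zeros of modulus less than $t$, with multiplicity.

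**Lemma 2.5** *There is $T=T(d)\ge2$ with the following property. Let $p$ be a form of degree $d$ log-concave on $C$, let $x,y,v\in C$, and put*
$$g(t)=p(x+ty),\qquad h(t)=D_vp(x+ty).$$
*If $t>0$ and $gh$ has no complex zero $\omega$ with $t/T\le|\omega|\le tT$, then $n_g(t)-n_h(t)\le k_d$.*

**Proof:** Otherwise, for each integer $m\ge2$ there are data $p_m,x_m,y_m,v_m,t_m$, in a dimension that may depend on $m$, for which the assertion fails with $T=m$. Multiplying $y_m$, $p_m$ and $v_m$ by positive numbers, we arrange that $t_m=1$ and $g_m(1)=h_m(1)=1$. Along a subsequence, $n_{g_m}(1)=s$ and $n_{h_m}(1)=s-k$ are constant, with $k>k_d$.

Each of $g_m$, $h_m$ is a product of at most $d$ factors $(t-\omega)/(1-\omega)$, with $|\omega|<1/m$ or $|\omega|>m$. Therefore $g_m\to t^s$ and $h_m\to t^{s-k}$ coefficientwise.

Define ternary forms $P_m$ and polynomials $G_{m,j}$ by
$$P_m(t,u,z)=p_m(ty_m+ux_m+zv_m),\qquad P_m(t,1,z)=\sum_{j=0}^dG_{m,j}(t)z^j .$$
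Then $G_{m,0}=g_m$ and $G_{m,1}=h_m$, and (2) gives
$$|G_{m,j}(t)|\le M\,h_m(t)^jg_m(t)^{1-j}\qquad(t>0).$$
The polynomials $G_{m,j}$ have degree at most $d$ and are uniformly bounded on $[1,2]$. Along a further subsequence they converge coefficientwise to polynomials $G_j$, and $P_m$ converges to a form $P$.

In the limit, $|G_j(t)|\le Mt^{s-jk}$ for all $t>0$. Letting $t\to0$ and $t\to\infty$ shows that $G_j(t)=c_jt^{s-jk}$, with $c_j=0$ when $jk>s$. Moreover $c_0=c_1=1$. So $P$ has the shape considered in Lemma 2.4, with $\psi(z)=\sum_jc_jz^j$.

By (1), $P_m(1,1,z)$ increases for $z\ge0$, so $\psi\ge1$ on $[0,\infty)$. Thus $P$ is positive on $\{t>0,\ u>0,\ z\ge0\}$, and $\log P$ is concave there as a pointwise limit of concave functions. Lemma 2.4 gives $(2k-1)^2\le d$, which contradicts $k>k_d$. □

We can now prove the main inequality.

**Proposition 2.6** *There is $c=c(d)$ such that, for every form $p$ of degree $d$ log-concave on $C$ and all $x,y,v\in C$ with $p(x)\le p(y)$,*
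$$D_v\log p(x)\le c\,\big(D_y\log p(x)\big)^{k_d}\,D_v\log p(x+y).\tag{5}$$

**Proof:** Take $g,h$ as in Lemma 2.5, and put $\Lambda=h/g$ and $t_0=1/D_y\log p(x)$. By (1), $t_0\le1/d$. We have to show that $\Lambda(0)\le c\,t_0^{-k_d}\Lambda(1)$.

For $t>0$, the number $D_y\log p(x+ty)$ is at most $1/t_0$ by concavity. It is also at most $d/t$, because $D_xp+tD_yp=dp$ at the point $x+ty$. Hence (3) gives
$$|\Lambda'(t)|/\Lambda(t)\le M\min\{1/t_0,\ d/t\}.\tag{6}$$
In particular, $\Lambda(0)\le e^M\Lambda(t_0)$.

The polynomial $gh$ has fewer than $2d$ zeros, none of them at the origin. Let $E$ be the set of $t>0$ such that $t/T\le|\omega|\le tT$ for one of these zeros $\omega$. Then $\int_Edt/t\le4d\log T$. We have
$$-\frac{t\Lambda'(t)}{\Lambda(t)}=\sum_{g(\omega)=0}\frac t{t-\omega}-\sum_{h(\omega)=0}\frac t{t-\omega}.$$
The fraction $t/(t-\omega)$ is within $2|\omega|/t$ of $1$ if $|\omega|\le t/2$, and within $2t/|\omega|$ of $0$ if $|\omega|\ge2t$. For $t\notin E$, Lemma 2.5 therefore yields
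$$-\frac{t\Lambda'(t)}{\Lambda(t)}\le k_d+2\sum_{(gh)(\omega)=0}\min\Big\{\frac t{|\omega|},\frac{|\omega|}t\Big\}.$$
Each minimum has integral $2$ over $(0,\infty)$ with respect to $dt/t$. Integrating from $t_0$ to $1$, and using (6) on $E$, we find
$$\log\frac{\Lambda(t_0)}{\Lambda(1)}\le k_d\log\frac1{t_0}+8d+4Md^2\log T .$$
Together with $\Lambda(0)\le e^M\Lambda(t_0)$, this proves (5). □

**Corollary 2.7** *If $p$ is a form of degree $d\le8$ log-concave on $C$, then*
$$p(y)\,D_vp(x)\le c(d)\,D_yp(x)\,D_vp(y)\qquad(x,y,v\in\operatorname{cl}C).\tag{7}$$

**Proof:** Here $k_d=1$. For $x,y,v\in C$, apply (5) to $\varepsilon x$, multiply by $\varepsilon$ and let $\varepsilon\to0$. Then pass to the closure by continuity. □

This is the reverse Khovanskii-Teissier inequality mentioned in the introduction.

## 3 Homogeneous b.l.s.d. polynomials

Apart from two easy cases, quasiconvex forms reduce to the setting of Section 2.

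**Lemma 3.1** *Let a form $f$ of degree $d$ be quasiconvex on a nonempty open convex set $U$. Then at least one of the following holds:*

1. *$f$ is convex on $U$,*
2. *$d$ is odd and $f=\ell^d$ for a linear function $\ell$,*
3. *$-f$ is log-concave on the cone $C=\bigcup_{\lambda>0}\lambda U$.*

**Proof:** Take $\varphi$ as in Lemma 2.1 and let $\varphi_+=\max\{\varphi,0\}$. We claim that $\varphi_+$ is convex on $U$. On a segment in $U$, let $A\ge0$ be the affine function that agrees with $\varphi_+$ at the endpoints. On each maximal subinterval where $\varphi>0$, the function $\varphi$ is convex and is at most $A$ at both ends. Hence $\varphi_+\le A$ on the segment, as claimed.

The set $V=\{x\in U\mid f(x)<0\}$ is open and convex. If $V=\emptyset$, then $f=\varphi_+^d$ is convex on $U$. If $V=U$, then Lemma 2.1 and homogeneity show that $(-f)^{1/d}$ is concave on $C$, and 3. holds.

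In the remaining case, consider the proper subspace
$$Z_f=\{z\in\mathbb R^n\mid D_zf\equiv0\},$$
on which $f$ vanishes. Let $x_0\in U$ be a boundary point of $V$, so that $f(x_0)=0$. Some open half-ball centered at $x_0$ lies in $U\setminus V$. Since $\varphi_+$ is locally Lipschitzian, $f(x)=O(\|x-x_0\|^d)$ on this half-ball. All Taylor terms of $f$ at $x_0$ of order less than $d$ therefore vanish, that is, $f(x_0+h)=f(h)$ for every $h$. A periodic polynomial in one variable is constant, so $x_0\in Z_f$.

It follows that $V$ is both open and closed in $U\setminus Z_f$. It is not dense in $U$, because an open convex set is the interior of its closure and $V\ne U$. Hence $U\setminus Z_f$ is disconnected, so $Z_f$ is a hyperplane and $f=\pm\ell^d$. If $d$ were even, $V$ would be empty or dense in $U$. Thus 2. holds. □

Let $\Pi_f$ be the orthogonal projection onto $Z_f^\perp$. Both $f$ and $\nabla f$ depend on $x$ only through $\Pi_fx$.

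**Lemma 3.2** *Let $f$ be a form and $K$ a solid convex set. Each of the properties "$f$ is bounded on $K$" and "$f$ is Lipschitzian on $K$" is equivalent to the boundedness of $\Pi_fK$.*

**Proof:** If $\Pi_fK$ is bounded, so are $f$ and $\nabla f$ on $K$.

Otherwise, the set $\Pi_f(\operatorname{int}K)$, which is open and convex in $Z_f^\perp$, has a recession direction $r\in Z_f^\perp\setminus\{0\}$ [13, th.8.4 and cor.8.3.1]. A polynomial bounded on a half-line is constant on it. So boundedness of $f$ would give $D_rf\equiv0$. Boundedness of $\nabla f$ on $\operatorname{int}K$ would give $\nabla D_rf\equiv0$, and again $D_rf\equiv0$, since $D_rf$ is homogeneous of degree $d-1\ge1$. Both contradict $r\notin Z_f$. □

**Theorem 3.3** *Let a form $f$ of degree $d$ be quasiconvex and bounded on a solid convex set $K\subset\mathbb R^n$. Then there is a constant $B$ such that*
$$\nu(x)\le B\,\delta(x)^{-\gamma_d}\qquad\text{for every }x\in\operatorname{int}K .$$

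**Proof:** By Lemma 3.2, the numbers $S=\sup_K|f|$ and $L=\sup_K\|\nabla f\|$ are finite, and $\delta$ is bounded on $K$. Apply Lemma 3.1 to $U=\operatorname{int}K$. In case 1., $\nabla f(x)$ is a lower subgradient. In case 2., so is $L\nabla\ell/\|\nabla\ell\|$, by the mean value theorem. In both cases $\nu\le L$, which suffices.

In case 3., put $p=-f$ and $k=k_d$. By (1), if the open ball of center $w$ and radius $r$ lies in $C$, then
$$r\|\nabla p(x)\|\le D_wp(x)\qquad(x\in C).\tag{8}$$
Fix $v$ such that the open ball of center $v$ and radius $1$ lies in $C$.

Let $x,y\in U$ with $p(y)>p(x)$, and let $\sigma=(p(x)/p(y))^{1/d}<1$. Inequality (1) says that $dp(x)\le\sigma D_yp(x)$. Hence
$$\nabla p(x)^T(y-x)\ge(1-\sigma)D_yp(x)>0 .$$
Since $p(y)-p(x)=(1-\sigma^d)p(y)\le d(1-\sigma)p(y)$, we get
$$p(y)-p(x)\le\frac{d\,p(y)\|\nabla p(x)\|}{D_yp(x)}\cdot\frac{\nabla p(x)^T(y-x)}{\|\nabla p(x)\|}.\tag{9}$$

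It remains to bound the first factor on the right. Put $\Lambda_0=D_v\log p(x)$ and $\Lambda_1=D_v\log p(x+y)$. Taking $w=x$ in (8) gives
$$\Lambda_0\le d\|v\|/\delta(x).$$
As $(x+y)/2\in K$ and $p(x+y)\ge p(y)$, we also have
$$\Lambda_1\le2^{d-1}L\|v\|/p(y).$$
By (8) with $w=v$, and by Proposition 2.6,
$$\frac{\|\nabla p(x)\|}{D_yp(x)}\le\frac{\Lambda_0}{D_y\log p(x)}\le\Lambda_0^{1-1/k}(c\Lambda_1)^{1/k}.$$
The first factor in (9) is therefore at most
$$N(x)=d\,\|v\|\,(2^{d-1}cL)^{1/k}\Big(\frac{dS}{\delta(x)}\Big)^{1-1/k}.$$
Inequality (9), with $N(x)$ in place of that factor, extends by continuity to all $y\in K$ with $p(y)>p(x)$. Thus $N(x)\nabla f(x)/\|\nabla f(x)\|$ is a lower subgradient of $f_{|K}$ at $x$. □

Since $\gamma_d=0$ for $d\le8$, we arrive at the announced extension of [10, th.2.4].

**Theorem 3.4** *Let a form $f$ of degree $d\le8$ be quasiconvex on a solid convex set $K\subset\mathbb R^n$. The four conditions below are equivalent:*

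1. *$f_{|K}$ is b.l.s.d.,*
2. *$f$ is Lipschitzian on $K$,*
3. *$f$ is bounded on $K$,*
4. *$\Pi_fK$ is bounded.*

**Proof:** A b.l.s.d.-bound is a Lipschitz constant, so 1.⇒2. Lemma 3.2 gives the equivalence of 2., 3. and 4. Finally, 3.⇒1. follows from Theorem 3.3 and [10, lemma 2.2]. □

**Remark.** If $f$ is merely quasiconvex on $K$ and is not an odd power of a linear function, Lemma 3.1 shows that $f\le0$ on $K$. Condition 3. then just says that $f$ is bounded below. For $f(x)=\frac12x^TAx$ with $A$ symmetric, we have $Z_f=\ker A$, and 4. says that $AK$ is bounded. These are the conditions found in [10].

## 4 Homogeneous polynomials that are not b.l.s.d.

We now show that the exponent in Theorem 3.3 cannot be lowered. For $d\le8$ this is clear: for $f(x)=-x^d$ on $[1,2]$ one has $\nu\ge d$ at all interior points.

Let $d\ge9$, and put
$$k=k_d\ge2,\qquad a=2k(k-1),\qquad b=d-1-a .$$
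Since $d\ge(2k-1)^2=2a+1$, we have $b\ge a$. Define
$$p_d(x)=x_1^ax_2^bx_3+x_1^{a+k}x_2^{b-k+1},$$
$$K_d=\{x\in\mathbb R^3\mid x\ge0,\ (a+k)x_1+(b-k+1)x_2+x_3\le d\}.$$

**Lemma 4.1** *The form $p_d$ is log-concave on the positive orthant.*

**Proof:** We have $p_d=x_1^ax_2^b(x_3+r)$, where $r=x_1^kx_2^{1-k}$. Given a direction $h$, put $\xi=h_1/x_1$ and $\eta=h_2/x_2$. Then $D_h^2r=k(k-1)(\xi-\eta)^2r$, so
$$D_h^2\log(x_3+r)\le\frac{D_h^2r}{x_3+r}\le k(k-1)(\xi-\eta)^2\le a(\xi^2+\eta^2).$$
On the other hand, $D_h^2\log(x_1^ax_2^b)=-a\xi^2-b\eta^2$. As $b\ge a$, the sum is nonpositive. □

**Theorem 4.2** *Let $d\ge9$. The form $f=-p_d$ is quasiconvex on the nonnegative orthant, and $\bar x=(1,1,0)^T$ minimizes it on the tetrahedron $K_d$. Moreover:*

1. *For all small $t>0$, the point $x(t)=(t,1,t^k)^T$ is interior to $K_d$, with $\delta(x(t))=t^k$, and*
$$\nu(x(t))\ge\frac{\delta(x(t))^{-\gamma_d}}{4a+2k}.$$
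*In particular, $f_{|K_d}$ is not b.l.s.d.*
2. *No quasiconvex extension of $f_{|K_d}$ to a convex neighbourhood of $K_d$ is upper semicontinuous at $\bar x$.*

**Proof:** Quasiconvexity follows from Lemma 4.1 and continuity. We have $p_d(\bar x)=1$ and $\nabla p_d(\bar x)=(a+k,\,b-k+1,\,1)^T$. By (1) and continuity, every $y\in K_d$ satisfies
$$d\,p_d(y)^{1/d}\le D_yp_d(\bar x)\le d,$$
so $\bar x$ is a minimizer.

As $t\to0$, the point $x(t)$ stays away from the facet $x_2=0$ and from the oblique facet. Hence it is interior for small $t$, with $\delta(x(t))=t^k$. At this point,
$$p_d=2t^{a+k},\qquad\frac{\partial p_d}{\partial x_1}=(2a+k)t^{a+k-1},\qquad\frac{\partial p_d}{\partial x_3}=t^a .$$
Put $w(t)=(1,1,-(2a+k)t^{k-1})^T$. Then $w(t)\to\bar x$, and
$$\nabla f(x(t))^T(w(t)-x(t))=(2a+k+1)\,t^{a+k}>0.\tag{10}$$

Let $x^*$ be a lower subgradient at $x(t)$. It is a positive multiple of $\nabla f(x(t))$, so $x^{*T}(w(t)-x(t))>0$. For small $t$ we also have
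$$x^{*T}(\bar x-x(t))\le f(\bar x)-f(x(t))=-1+2t^{a+k}\le-\tfrac12 .$$
Subtracting,
$$\tfrac12\le x^{*T}(w(t)-\bar x)\le(2a+k)\,t^{k-1}\|x^*\| .$$
Since $t^{k-1}=\delta(x(t))^{\gamma_d}$, this proves 1.

Let $F$ be a quasiconvex extension as in 2. Its domain contains $w(t)$ for small $t$. By (10), the segment from $x(t)$ to $w(t)$ contains points of $K_d$ where $f>f(x(t))$. Quasiconvexity then forces $F(w(t))>f(x(t))$. Therefore
$$\liminf_{t\to0}F(w(t))\ge0>-1=F(\bar x).\qquad\square$$

**Remarks.** **1.** Corollary 2.7 also stops at degree eight. For $p=p_d$, $x=x(t)$, $y=\bar x$ and $v=(0,0,1)^T$, the left side of (7) is $t^a$, while $D_yp(x)D_vp(y)=O(t^{a+k-1})$. So no constant works when $d\ge9$.

**2.** Without homogeneity, Theorem 3.4 fails in degree three. Take $f(x)=-x_1x_2-x_1^3$ on $[0,1]^2$. For $\lambda>0$, the inequality $f\le-\lambda$ means that $x_1>0$ and $x_2\ge\max\{0,\lambda/x_1-x_1^2\}$. The function $\lambda/x_1-x_1^2$ is decreasing, and it is convex up to its zero. Its positive part is thus convex, and $f$ is quasiconvex. The argument above, with $x(t)=(t,t^2)^T$, $\bar x=(1,0)^T$ and $w(t)=(1,-4t)^T$, gives $\nu(x(t))\ge1/(8t)$ for small $t$.

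**3.** The last function is the restriction of the form $-x_1x_2x_3-x_1^3$ to $[0,1]^2\times\{1\}$. Hence the version of the quadratic theorem for sets that are not solid [10, cor.2.8] does not extend even to cubic forms.

## 5 Minimization of homogeneous b.l.s.d. polynomials

In the form given to it in [10, Section 4], Plastria's algorithm fixes a number $N$. At an iterate $x_j$ with nonzero gradient, it adds the cut
$$\tau\ge f(x_j)+N\,\frac{\nabla f(x_j)^T(x-x_j)}{\|\nabla f(x_j)\|}$$
to a linear program in $(\tau,x)$. Convergence rests on $N$ being a b.l.s.d.-bound.

For a quasiconvex form of degree at most eight on a solid polytope, Theorem 3.4 guarantees that such a bound exists. Our proof does not compute it, since $T(d)$ was obtained by compactness. For $-p_d$ on $K_d$ there is none: whatever $N$ is, the proof of Theorem 4.2 shows that the cut at $x(t)$ removes the optimal pair $(f(\bar x),\bar x)$ when $t$ is small.

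For Lorentzian forms an explicit bound is available in every degree. We recall what is needed from [4, th.2.25 and cor.2.11]. A form of degree $d$ with nonnegative coefficients is *Lorentzian* exactly when its support is M-convex and each of its partial derivatives of order $d-2$ has a Hessian with at most one positive eigenvalue. Here M-convexity means that, whenever $\alpha,\beta$ are in the support and $\alpha_i>\beta_i$, there is $j$ with $\alpha_j<\beta_j$ such that $\alpha-e_i+e_j$ is in the support, the $e_i$ being the unit vectors. The Lorentzian property is preserved by $D_v$ for $v\ge0$.

**Theorem 5.1** *Let $p$ be a Lorentzian form of degree $d$, with Lipschitz constant $L$ on a solid convex subset $K$ of the nonnegative orthant. Then $2^{d-1}L/d$ is a b.l.s.d.-bound of $(-p)_{|K}$. For no $d\ge2$ can the factor $2^{d-1}/d$ be lowered, even for $K=\{x\in\mathbb R^3\mid x\ge0,\ x_1+x_2+x_3\le1\}$.*

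The proof goes through inequality (11) below, whose limit as $x\to0$ is a case of the inequality of Hu and Xiao [7]. The sharpness part reduces to a ratio of coefficients of ternary Lorentzian forms. Optimal constants for such ratios are determined in [3,5], and we write out a suitable family only to keep the argument self-contained.

**Proof:** Let $x,y,v$ have positive coordinates, with $p(y)>p(x)$, and let $\bar p$ be the symmetric multilinear form of $p$. Consider the positive numbers
$$a_i=\bar p(x^{[i]},y^{[d-i]}),\qquad b_i=\bar p(v,x^{[i]},y^{[d-1-i]}),$$
where brackets indicate repeated arguments.

For $i\le d-2$, the bilinear form $\bar p(\cdot,\cdot,x^{[i]},y^{[d-2-i]})$ has at most one positive eigenvalue and is positive at $(v,v)$. With $t=b_i/b_{i+1}$, the vector $y-tx$ is orthogonal to $v$ for this form. Hence
$$a_i\le2ta_{i+1}-t^2a_{i+2}.$$
This implies $a_ia_{i+2}\le a_{i+1}^2$, so that every $a_i$ is at least $\min\{a_0,a_d\}=a_d$. Consequently, if $a_{i+1}\le a_d+\eta b_{i+1}$, then
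$$a_i\le(2t-t^2)a_d+2\eta b_i\le a_d+2\eta b_i .$$
Starting from $\eta=(a_{d-1}-a_d)/b_{d-1}$ and descending to $i=0$, we obtain
$$\big(p(y)-p(x)\big)D_vp(x)\le\frac{2^{d-1}}d\,D_vp(y)\,\nabla p(x)^T(y-x).\tag{11}$$
Let $v$ tend to each unit vector and take norms, noting that the gradients are nonnegative. For $x,y\in\operatorname{int}K$ this gives
$$p(y)-p(x)\le\frac{2^{d-1}L}d\,\frac{\nabla p(x)^T(y-x)}{\|\nabla p(x)\|}.$$
The first assertion follows by [10, lemma 2.2].

For the second, fix $q\in(\frac12,1)$ and a small $\varepsilon>0$. Now put $b_i=\varepsilon^{i^2}$, $a_i=\varepsilon q^ib_i$ and
$$p(x)=\sum_{i=0}^d\binom dia_ix_1^{d-i}x_2^i+d\,x_3\sum_{i=0}^{d-1}\binom{d-1}ib_ix_1^{d-1-i}x_2^i .$$
The support consists of all exponents of degree $d$ with $\alpha_3\le1$, and is M-convex. Up to the factor $d!$, the nonzero Hessians of the derivatives of order $d-2$ are
$$\begin{pmatrix}a_i&a_{i+1}&b_i\\a_{i+1}&a_{i+2}&b_{i+1}\\b_i&b_{i+1}&0\end{pmatrix},\qquad\begin{pmatrix}b_i&b_{i+1}&0\\b_{i+1}&b_{i+2}&0\\0&0&0\end{pmatrix}.$$
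The first has determinant $a_ib_{i+1}^2(2q-1-q^2\varepsilon^2)>0$ and is not positive definite. In the second, $b_ib_{i+2}=\varepsilon^2b_{i+1}^2<b_{i+1}^2$. Each thus has exactly one positive eigenvalue, and $p$ is Lorentzian.

Let $N$ be a b.l.s.d.-bound of $-p$ on the simplex $K$. For $x$ with positive coordinates, test a lower subgradient at $\lambda x$ against $y=e_1$, and let $\lambda\to0$. This gives $p(e_1)\|\nabla p(x)\|\le N\,D_{e_1}p(x)$. Letting $x\to e_2$,
$$N\ge a_0b_{d-1}/a_{d-1}=q^{1-d}.$$
As $\varepsilon\to0$, the form $p$ tends to $d\,x_1^{d-1}x_3$, whose gradient has norm at most $d(x_1+x_3)^{d-1}\le d$ on $K$. So we may take $L=d+o(1)$. Letting $\varepsilon\to0$ and then $q\to\frac12$ completes the proof. □

**Remark.** For $d=2$ the factor is $1$. A quadratic form $\frac12x^TAx$ that is merely quasiconvex on the nonnegative orthant is the negative of a Lorentzian form (see [2, Chapter 6]). On solid convex subsets of the orthant, its least b.l.s.d.-bound therefore equals its least Lipschitz constant. If the subset lies in the ball of radius $R$ about the origin, this is at most $R\|A\|$, compared with the value $\sqrt2R\|A\|$ used in [10, Section 4].
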